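\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Tracking a Time Varying Parameter:\\ A Short Proof of the Lanconelli--Lauria Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lanconelli and Lauria proved that stochastic gradient steps on the log-likelihood follow a drifting parameter up to an explicit mean-square error. We give a short, self-contained proof of their theorem which uses only Taylor's formula, the mean value inequality and the triangle inequality. It needs neither independence of the observations nor differentiation under the integral sign, and it yields a smaller bound for a larger set of step sizes.
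\end{abstract}

\section{Introduction}

If the parameter of a statistical model moves between one observation and the next, a recursive estimator can in general only be asked to stay near it. For strongly concave log-likelihoods with Lipschitz gradient, Lanconelli and Lauria \cite[Theorem 2.6]{LL} bound the asymptotic mean-square error of stochastic gradient descent (SGD) with constant step size. In related settings, \cite{Syed} derives tracking bounds for stochastic online gradient methods from semidefinite programs, while \cite{Donker} obtains error bounds for misspecified score driven filters under moment conditions on the data.

The proof in \cite{LL} expands the squared error and then has to control the terms that appear. It uses the co-coercivity inequality for smooth strongly convex functions \cite[Theorem 2.1.12]{Nesterov}, splits the squared gradient, and removes a cross term by conditioning on the past. It also relies on two likelihood identities: the score has mean zero, and its covariance is minus the expected Hessian.

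The proof below uses none of these, because it never expands the square. Once the observation is fixed, an SGD step is a contraction which displaces the true parameter by the step size times the score. The triangle inequality therefore gives the error recursion at once. The size of the score is read off from the fact that a density integrates to one. Finally, the rate $\sqrt{1-2L\alpha+2L^2\alpha^2}$ of \cite{LL} is the length of the vector $(\alpha L,1-\alpha L)$, and the lower restriction on the step size $\alpha$ in \cite{LL} says exactly that our contraction constant is at most $\alpha L$.

The separate tools are known. Contraction followed by the triangle inequality is the standard analysis of online gradient descent, see \cite[Theorem 3.1]{Madden} and, for inexact gradients, \cite[equations (12)--(14)]{DallAnese}, which is the closest model for our recursion. There the gradient error is measured at the current iterate and is assumed to be bounded. We contract with the observed log-likelihood instead of its expectation, so that the noise is evaluated only at the true parameter, where a bound can be proved. The contraction for fixed data underlies the stability result \cite[Theorem 1]{Donker}, on which the error bounds of that paper build, and measuring noise only at the optimum is familiar from \cite{BachMoulines}. Our estimate \eqref{mgf} is the parametric form of the sub-Gaussian bound for the score of a log-smooth density, see \cite[Theorem 1.2]{AC}; to our recollection, the device of proving such a bound by integrating a Taylor inequality appears in \cite{Negrea}. What this note contributes is the observation that these elementary facts give the whole theorem of \cite{LL}.

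Section 2 fixes the setting and states the result. Section 3 contains the complete proof, which invokes no result from the papers above.

\section{Statement of the main result}

Let $\{p(\cdot|\lambda)\}_{\lambda\in\mathbb{R}^d}$ be a family of probability densities on $\mathbb{R}^m$. We observe random vectors $X_1,X_2,\dots$, defined on one probability space, where $X_t$ has density $p(\cdot|\lambda_t^*)$ for an unknown deterministic $\lambda_t^*\in\mathbb{R}^d$. Given $\lambda_1\in\mathbb{R}^d$ and a step size $\alpha>0$, the SGD estimators are
\begin{align}\label{sgd}
	\lambda_{t+1}:=\lambda_t+\alpha\nabla_\lambda\ln p(X_t|\lambda_t),\quad t\geq 1.
\end{align}
The Euclidean norm is denoted by $\|\cdot\|$, and $\|Y\|_{\mathbb{L}^2(\Omega)}:=\mathbb{E}[\|Y\|^2]^{1/2}$. In the following assumptions, all made in \cite{LL}, the constants $\ell$, $L$ and $K$ are positive.

\begin{assumption}[Smoothness]\label{a1}
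	For each $x$, the map $\lambda\mapsto\ln p(x|\lambda)$ is of class $C^2$ on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{a2}
	For all $x$ and $\lambda$, the eigenvalues of the Hessian $\mathcal{H}(x,\lambda):=-\nabla^2_\lambda\ln p(x|\lambda)$ are at least $\ell$.
\end{assumption}

\begin{assumption}[Lipschitz gradient]\label{a3}
	For each $x$, the map $\lambda\mapsto\nabla_\lambda\ln p(x|\lambda)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded drift]\label{a4}
	For each $t\geq1$, we have $\|\lambda_{t+1}^*-\lambda_t^*\|\leq K$.
\end{assumption}

\begin{theorem}[Lanconelli and Lauria]\label{main}
	Suppose that Assumptions \ref{a1}--\ref{a4} are satisfied, and put $\varphi(\alpha,L):=\sqrt{1-2L\alpha+2L^2\alpha^2}$. If $\frac{1}{\ell+L}\leq\alpha<\frac1L$, the estimators \eqref{sgd} obey
	\begin{align}\label{bound}
		\limsup_{t\to+\infty}\|\lambda_{t+1}-\lambda_t^*\|_{\mathbb{L}^2(\Omega)}
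		\leq\frac{\varphi(\alpha,L)K+\alpha\sqrt{2dL}}{1-\varphi(\alpha,L)}.
	\end{align}
	Over this range of step sizes the right hand side is smallest at $\alpha=\frac{1}{\ell+L}$, where it equals
	\begin{align}\label{best}
		\frac{K\sqrt{\ell^2+L^2}+\sqrt{2dL}}{\ell+L-\sqrt{\ell^2+L^2}}.
	\end{align}
\end{theorem}

\begin{remark}
	Two hypotheses of \cite{LL} have been dropped: the independence of the $X_t$, and the interchange of second derivatives with expectations.
\end{remark}

\begin{remark}
	On the way to \eqref{bound} we obtain the smaller bound \eqref{sharp}, valid for every $0<\alpha\leq\frac1L$. At $\alpha=\frac{1}{\ell+L}$ it replaces \eqref{best} with $(LK+\sqrt{dL})/\ell$.
\end{remark}

\section{Proof of the main result}

The Jacobian of an $L$-Lipschitz map has operator norm at most $L$. Hence, by Assumptions \ref{a1}--\ref{a3}, the symmetric matrix $\mathcal{H}(x,\lambda)$ has all its eigenvalues in $[\ell,L]$; in particular $\ell\leq L$.

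We first bound the score $S_t:=\nabla_\lambda\ln p(X_t|\lambda_t^*)$. For $h\in\mathbb{R}^d$, Taylor's formula for $\ln p(x|\cdot)$ gives
\begin{align*}
	p(x|\lambda_t^*)\,e^{\langle h,\nabla_\lambda\ln p(x|\lambda_t^*)\rangle}\leq e^{L\|h\|^2/2}\,p(x|\lambda_t^*+h),
\end{align*}
and integration in $x$ turns this into
\begin{align}\label{mgf}
	\mathbb{E}\big[e^{\langle h,S_t\rangle}\big]\leq e^{L\|h\|^2/2}.
\end{align}
Take $h=\pm re_j$, with $e_j$ the $j$-th coordinate vector. Since $y^2\leq e^y+e^{-y}-2$ for real $y$, we get $\mathbb{E}[\langle e_j,S_t\rangle^2]\leq 2(e^{Lr^2/2}-1)/r^2$, and the right hand side tends to $L$ as $r\to0$. Summing over $j$,
\begin{align}\label{score}
	\|S_t\|_{\mathbb{L}^2(\Omega)}\leq\sqrt{dL}.
\end{align}

Now let $0<\alpha\leq\frac1L$ and $q:=1-\alpha\ell\in[0,1)$. For each $x$, the map $G_x(\lambda):=\lambda+\alpha\nabla_\lambda\ln p(x|\lambda)$ has the symmetric Jacobian $I_d-\alpha\mathcal{H}(x,\lambda)$, whose eigenvalues lie in $[0,q]$. So $G_x$ is $q$-Lipschitz by the mean value inequality. Moreover, \eqref{sgd} can be written as
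\begin{align*}
	\lambda_{t+1}-\lambda_t^*=G_{X_t}(\lambda_t)-G_{X_t}(\lambda_t^*)+\alpha S_t.
\end{align*}
Set $\varepsilon_t:=\|\lambda_{t+1}-\lambda_t^*\|_{\mathbb{L}^2(\Omega)}$, with $\lambda_0^*:=\lambda_1^*$, so that $\varepsilon_0$ is finite. The triangle inequality, \eqref{score} and Assumption \ref{a4} give, for $t\geq1$,
\begin{align*}
	\varepsilon_t\leq q\|\lambda_t-\lambda_t^*\|_{\mathbb{L}^2(\Omega)}+\alpha\sqrt{dL}
	\leq q\,\varepsilon_{t-1}+qK+\alpha\sqrt{dL}.
\end{align*}
Iterating and summing the geometric series, we find
\begin{align}\label{sharp}
	\limsup_{t\to+\infty}\varepsilon_t\leq\frac{qK+\alpha\sqrt{dL}}{1-q}.
\end{align}

Finally, let $\frac{1}{\ell+L}\leq\alpha<\frac1L$, so that $\frac12\leq\alpha L<1$. We have $\varphi(\alpha,L)^2=(\alpha L)^2+(1-\alpha L)^2$, and the function $u^2+(1-u)^2$ increases strictly to $1$ on $[\frac12,1]$. Thus $\varphi(\alpha,L)$ increases with $\alpha$, and
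\begin{align*}
	q=1-\alpha\ell\leq\alpha L\leq\varphi(\alpha,L)<1.
\end{align*}
Hence \eqref{sharp} implies \eqref{bound}. As $\alpha$ grows, the numerator in \eqref{bound} increases and the positive denominator decreases, so the minimum is at $\alpha=\frac{1}{\ell+L}$. There $\varphi(\alpha,L)=\sqrt{\ell^2+L^2}/(\ell+L)$, which gives \eqref{best}. \qed

\begin{thebibliography}{9}

\bibitem{AC}
Altschuler, J. M. and Chewi, S.
Shifted composition II: shift Harnack inequalities and curvature upper bounds.
arXiv:2401.00071.

\bibitem{BachMoulines}
Bach, F. and Moulines, E. (2011).
Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
\emph{Advances in Neural Information Processing Systems}, 24.

\bibitem{DallAnese}
Dall'Anese, E., Simonetto, A., Becker, S. and Madden, L. (2020).
Optimization and learning with information streams: time-varying algorithms and applications.
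\emph{IEEE Signal Processing Magazine}, 37(3). arXiv:1910.08123.

\bibitem{Donker}
Donker van Heel, S., Lange, R.-J., van Os, B. and van Dijk, D. (2026).
Gradient-based filtering under misspecification: stability and error bounds.
arXiv:2502.05021, version of May 2026.

\bibitem{LL}
Lanconelli, A. and Lauria, C. S. A. (2023).
Maximum likelihood with a time varying parameter.
arXiv:2302.14529.

\bibitem{Madden}
Madden, L., Becker, S. and Dall'Anese, E. (2020).
Bounds for the tracking error of first-order online optimization methods.
arXiv:2003.02400.

\bibitem{Negrea}
Negrea, J. (2022).
\emph{Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference}.
PhD thesis, University of Toronto.

\bibitem{Nesterov}
Nesterov, Y. (2004).
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer.

\bibitem{Syed}
Syed, U., Dall'Anese, E. and Hu, B. (2023).
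Bounds for the tracking error and dynamic regret of inexact online optimization methods: a general analysis via sequential semidefinite programs.
arXiv:2303.00937.

\end{thebibliography}

\end{document}
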